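# PAC-Learnability of Determinate Logic Programs of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive Logic Programming studies how Horn clause definitions can be learned from examples. Džeroski, Muggleton and Russell showed that determinate nonrecursive definitions are polynomially PAC-learnable under simple distributions when the depth of variables, the number of clauses and the arity of the background predicates are all constant. This paper removes the bound on depth and, at the same time, lets the number of clauses grow logarithmically. With a constant number of clauses the target is recovered exactly. With an arbitrary number it is learned in quasi-polynomial time. The arity bound can also be dropped if facts are described by circuits. Finally, loop-free recursive definitions of any depth, with a fixed number of clauses and of closed recursive literals, are learnable without queries.

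## 1 Introduction

Many natural concept classes resist learning under arbitrary distributions. In the model of [Li and Vitányi 1991], training examples come instead from the universal distribution **m**, which favours examples with short descriptions. A hypothesis that is accurate under **m** is accurate under every *simple* distribution, including every computable one.

Džeroski, Muggleton and Russell brought this model to Inductive Logic Programming [Džeroski et al. 1992]. Their main theorem states that nonrecursive determinate definitions with $k$ clauses, variable depth $i$ and background arity $j$ are polynomially learnable under simple distributions, for fixed $i$, $j$ and $k$. The proof creates a Boolean feature for every literal of depth at most $i$ and learns a monotone $k$-term DNF over these features.

The number of features can be doubly exponential in $i$. Moreover, in the distribution-free model even one determinate clause of logarithmic depth is cryptographically hard to learn [Cohen 1993]. We show that under simple distributions no bound on depth is needed. For nonrecursive targets of size $s$, the comparison is as follows.

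| | Depth | Clauses $k$ | Time | Hypothesis |
|---|---|---|---|---|
| [Džeroski et al. 1992] | constant | constant | polynomial | $k$ clauses |
| Theorem 1 | any | constant | polynomial | the target itself |
| Theorem 2(a) | any | $O(\log s)$ | polynomial | fewer than $2^k$ clauses |
| Theorem 2(b) | any | any | quasi-polynomial | $k$ clauses |

Our approach is also a transformation to propositional form. Its Boolean variables are the facts of a small random structure, into which the literals of the target are hashed. Their number does not depend on depth.

Section 2 gives definitions and reviews earlier results, and section 3 works through an example. Section 4 describes the transformation. Section 5 proves the theorems, including those on arity and recursion. Section 6 discusses what deep clauses can express, and section 7 lists the restrictions that remain.

## 2 Determinate programs and simple distributions

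**Definition 1 Examples:**
*A vocabulary $\sigma$ consists of a target predicate $p$ of arity $n\ge1$ and $l$ background predicates of arity at most $j$. Each background predicate is declared to be either determinate or a test. The last argument of a determinate predicate is its output, and the others are its inputs.*

*An example $E=(\bar a,D)$ consists of an $n$-tuple of constants, called the root, and a finite set $D$ of ground facts in which no determinate predicate has two outputs for the same inputs. A definition $H$ covers $E$ if $H\wedge D\models p(\bar a)$.*

These are the extended instances of [Cohen 1995a]. Constants are strings, and facts are listed in sorted order. An example is positive if the target covers it. Facts about $p$ itself occur only in the recursive case.

**Definition 2 Determinate clauses:**
*A nonrecursive function-free clause for $p$ is determinate if its body can be ordered so that each variable outside the head first occurs as the output of a determinate literal whose inputs have already occurred. The size of a clause or definition is $n$ plus its number of body literals.*

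We assume that no two determinate literals of a clause have the same predicate and inputs. Otherwise their outputs can be merged without changing any label. All clauses below are determinate, and chains of determinate literals may be arbitrarily deep.

Treating the variables of a clause $C$ as constants gives an example $\hat C$. We say that $C'$ *subsumes* $C$ if $C'$ covers $\hat C$. In that case $C'$ covers everything that $C$ covers.

**Definition 3 Excess:**
*A clause with $v$ variables and $d$ determinate literals has excess $n+d-v$.*

The excess counts the equations imposed by repeated head variables and by determinate literals whose output is already bound. Test literals do not contribute to it.

In a clause of excess 0, we read each determinate predicate as a function symbol. Distinct variables then denote distinct terms over the head variables $X_1,\dots,X_n$. Each literal becomes a *feature*: either a test $q(t_1,\dots,t_m)$ or a statement "$t$ is defined". The clause covers $E$ exactly when all its features are true at the root of $E$.

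A finite set of features is a clause precisely when it asserts the definedness of all its non-variable subterms. Unions and intersections of such clauses are therefore clauses. A union is computed in polynomial time by conjoining bodies and merging outputs.

**Definition 4 Closed, loop-free recursion:**
*A closed recursive clause consists of a clause of excess 0, its skeleton, together with zero or more body literals $p(\bar w)$ whose arguments are variables of the skeleton. Regard these arguments as terms. In a definition $P$, a tuple of terms $\bar t$ calls the tuple $\bar w[\bar X:=\bar t]$ for each recursive literal $p(\bar w)$ of $P$. The definition is loop-free if this relation has no cycle.*

For instance, $P$ is loop-free if, for some position $i$, the $i$-th argument of every recursive literal has $X_i$ as a proper subterm.

Let $\mathbf m(E)=2^{-K(E\mid\sigma)}$, where $K$ is prefix Kolmogorov complexity. We use three standard properties [Li and Vitányi 1991].

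- The total mass of $\mathbf m$ is at most 1, and $\mathbf m$ is the limit of a computable increasing sequence of nonnegative rational-valued functions.
- For every partial computable $G$ there is $c_G>0$ such that $\mathbf m(G(\sigma,z))\ge c_G/z^2$ for all positive integers $z$ at which $G$ returns an example.
- Every simple distribution $\mathcal D$ satisfies $\mathcal D\le c_{\mathcal D}\mathbf m$ for a constant $c_{\mathcal D}$.

**Definition 5 PAC-learning under simple distributions:**
*The learner receives $\delta$ and the parameters: the vocabulary $\sigma$, bounds $k$ and $s$ on the target's number of clauses and size, a length bound $N$, and an integer $1/\varepsilon$. A draw returns $E$ and its label with probability $\mathbf m(E)$, and returns nothing with the remaining probability. Overlong examples may be discarded without being read in full. With probability at least $1-\delta$, the examples of length at most $N$ that the hypothesis misclassifies must have $\mathbf m$-mass at most $\varepsilon$.*

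The error under a simple distribution $\mathcal D$ on these examples is then at most $c_{\mathcal D}\varepsilon$. The second property and a union bound give the basic tool of Li and Vitányi.

**Lemma 1** *For a fixed partial computable $G$, a sample of $O(Z^2\log(Z/\delta))$ draws contains every example $G(\sigma,z)$ with $z\le Z$, with probability at least $1-\delta$.*

The theorem of [Džeroski et al. 1992] fits these definitions as follows. Its proof invokes the algorithm of Li and Vitányi, which needs labelled vectors drawn from $\mathbf m$ over the whole Boolean cube. It therefore presupposes that examples can give the features arbitrary truth values, independently of the literals that bind variables. In our terms, examples carry their own facts, and a relation used both for binding and for testing has a separate symbol for each use. All their clauses then have excess 0, and in this sense their main theorem is the constant-depth, constant-$k$ case of Theorem 2(b).[^1] Positive excess arises if the two uses share a symbol, and Theorem 1 allows a bounded amount of it.

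[^1]: They require exactly one binding for an output, whereas we follow Cohen in also permitting none. For nonrecursive targets of excess 0 this is immaterial. Once determinate literals that feed no test are dropped, sending all missing outputs to a fresh constant that passes no test changes no label.

Later results fall into two groups. In the distribution-free model, one constant-depth clause with a fixed number of closed recursive literals is learnable [Cohen 1995a], while two clauses are already as hard as DNF [Cohen 1995b]. Unbounded depth has been handled over special backgrounds, such as forests [Horváth and Turán 2001].

With adaptive membership queries, nonrecursive definitions are learnable even without determinacy [Reddy and Tadepalli 1997, ten Cate et al. 2024]. Such queries depend on the target. Known simulations of them by simple examples require either a target of logarithmic Kolmogorov complexity or a sampling distribution conditioned on the target [Denis et al. 1996, Castro and Guijarro 2000]. We assume neither.

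At depth 0 our problem is that of learning monotone DNF. Li and Vitányi treated a constant number of terms under $\mathbf m$, and [Sakai and Maruoka 1994] treated logarithmically many under the uniform distribution.

## 3 Example

Let $mother(X,Y)$ and $father(X,Y)$ be determinate, with the parent $Y$ as output, and let $carrier$ be a test. Consider the target

$$at\_risk(X)\leftarrow mother(X,Y),\ father(Y,Z),\ carrier(Z).$$
$$at\_risk(X)\leftarrow father(X,V),\ carrier(V).$$

Table 1 gives an example with root 1 and twelve facts. It is not a plausible pedigree, but the target assigns it a label.

*Table 1: An example in which every term has a value*

| constant | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $mother$ | 2 | 1 | 3 | 2 |
| $father$ | 4 | 3 | 1 | 4 |
| $carrier$ | true | true | true | true |

On subsets of these facts, the target is the monotone DNF

$$[mother(1,2)\wedge father(2,3)\wedge carrier(3)]\ \vee\ [father(1,4)\wedge carrier(4)].$$

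Delete $carrier(4)$. The result is still positive, and one more deletion makes it negative exactly when it removes a fact in the first bracket. The variables $X,Y,Z$ have different values, so those three facts spell out the first clause.

A clause with $s$ variables can be read in the same way from a random table with $s^2$ columns, however deep it is.

## 4 Transforming deep clauses to propositional form

Throughout this section the target is nonrecursive. The *core* of a positive example $(\bar a,D)$ has root $\bar a$ and consists of the facts $\varphi\in D$ for which $(\bar a,D-\{\varphi\})$ is negative.

Testing facts by deletion and multiplying examples are familiar from query learning [Angluin 1988, ten Cate et al. 2024]. Isolating one disjunct by a few deletions is the idea behind Li and Vitányi's treatment of monotone DNF. Our task is to apply these ideas to a short list of examples that does not depend on the target.

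**Lemma 2** *If a clause $C$ covers $E=(\bar a,D)$, it does so by a unique substitution. Write $\mathrm{im}(C,E)$ for the facts used. For $D'\subseteq D$, the clause covers $(\bar a,D')$ iff it covers $E$ and $\mathrm{im}(C,E)\subseteq D'$. The core of a positive $E$ is the intersection of the images of the target clauses covering $E$.*

**Proof:** The root fixes the head variables, and each determinate literal in turn fixes its output. A substitution into $D'$ is also one into $D$, which gives the second claim. A deletion therefore makes $E$ negative iff it meets every image. □

In particular, subsumption can be tested in polynomial time, and clauses that subsume each other are equal up to renaming.

A *frame* is an example in which every determinate predicate is total and every test fact over its constants is present. Every clause covers every frame. A frame $U$ *embeds* $C$ if the covering substitution is injective. Then $\mathrm{im}(C,U)$, with the root of $U$, is a copy of $\hat C$. The next lemma is an analogue of perfect hashing into a table of quadratic size [Fredman et al. 1984].

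**Lemma 3** *Let $2^g$ bound the number of clauses of size at most $s$, up to renaming, where $g=O(sj\log(sl+1))$. There is a list $\mathcal U_e$ of $2gs^{2e}$ frames, each with $s^2$ constants, such that every clause of size at most $s$ and excess at most $e$ is embedded by one of them. The list is computable from $\sigma$, $s$ and $e$.*

**Proof:** Put $R=s^2$. Choose the root entries and all outputs independently and uniformly from $\{1,\dots,R\}$. Let $C$ have $v\le s$ variables and $d$ determinate literals.

Under a fixed injective substitution, these literals prescribe $d$ different table entries. That substitution is therefore the covering one with probability $R^{-n-d}$. By uniqueness, these events are disjoint for different substitutions. Hence $C$ is embedded with probability

$$\frac{R(R-1)\cdots(R-v+1)}{R^{n+d}}\ \ge\ R^{-e}\left(1-\frac{v(v-1)}{2R}\right)\ \ge\ \frac{1}{2R^{e}}.$$

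The probability that some clause is missed by $2gR^e$ independent frames is at most $2^g\exp(-g)<1$. Exhaustive search finds the first suitable list. □

The first algorithm does not construct this list. It relies on the frames appearing in its sample.

**Algorithm 1**

1. Draw a sample, discarding examples longer than a frame on $\{1,\dots,s^2\}$ can be.
2. For each positive example whose single-fact deletions all occur in the sample, compute its core and replace constants by variables. Keep the result if it is a determinate clause of size at most $s$ and excess at most $e$.
3. Remove every clause that covers a negative example in the sample.
4. Remove duplicates up to renaming, then remove every clause subsumed by another. Return the rest.

Isolating one of $k$ clauses can take $k-1$ deletions, which is too expensive when $k$ grows. We then let a set of ordinary examples guide the deletions.

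Assume from now on that the target has excess 0. Let $\Phi$ be the union of its clauses, as sets of features. It is a clause of size at most $s$ and excess 0, so some $U\in\mathcal U_0$ embeds it. Call such a frame *separating*. Number the facts of $U$ from 1 to $F$, where $F\le ls^{2j}$. The *index* of a feature is the number of the fact it uses in $U$. For separating $U$, the features in $\Phi$ have distinct indices.

Given examples $E_0,\dots,E_d$, make the functions of each one total by adding a constant $\bot$ as the value of every missing output. Let $W$ be the frame whose constants are the tuples $(u,c_0,\dots,c_d)$, where $u$ is a constant of $U$ and $c_i$ is a constant of $E_i$ or $\bot$. Its root and functions are defined coordinatewise.

Each fact of $W$ projects to a fact of $U$, whose index it inherits. It also projects to an atom in each coordinate $i$, which may or may not be a fact of the original $E_i$.

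**Definition 6 Cuts and probes:**
*A cut is a pair $\gamma=(E,I)$, where $E$ is an example and $I$ is a possibly empty interval of indices. For cuts $\gamma_i=(E_i,I_i)$, the probe $[E_0;\gamma_1,\dots,\gamma_d]$ has the root of $W$. It retains a fact of $W$ iff that fact projects to a fact of $E_0$, and also to a fact of every $E_i$ for which its index lies in $I_i$.*

A feature *survives* the probe if it is true in $E_0$ and in every $E_i$ for which its index lies in $I_i$. A target clause is *alive* if all its features survive.

**Lemma 4** *Let $U$ be separating. A clause $C\subseteq\Phi$ covers a probe iff all its features survive. The core of a positive probe, read as a clause, is the intersection of the alive clauses.*

**Proof:** Terms are evaluated in $W$ coordinatewise. Thus the fact used by a feature has that feature's index, and it projects to a fact of $E_i$ iff the feature is true in $E_i$. So it is retained iff the feature survives. Lemma 2, applied to $W$, gives the first claim.

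The first coordinate keeps the terms of $\Phi$ distinct in $W$. The intersection of the images of the alive clauses is therefore a copy of their intersection as sets of features. By Lemma 2 this is the core. □

We identify the core of a probe with this clause. Write $\pi\gamma$ for the probe $\pi$ with the additional cut $\gamma$.

**Lemma 5** *Let $U$ be separating, let $\pi$ be a positive probe with set $\mathcal A$ of alive clauses, and let $E$ be a negative example.*

*(i) For some cut $\gamma$ on $E$, the probe $\pi\gamma$ is positive and its core contains a feature false in $E$.*

*(ii) If the core of $\pi$ covers $E$, then for some cut $\gamma$ on $E$, the probe $\pi\gamma$ is positive and has at most $|\mathcal A|/2$ alive clauses.*

**Proof:** Every target clause has a feature false in $E$. The cut $(E,[1,\beta])$ therefore leaves no clause alive when $\beta=F$, and leaves all of $\mathcal A$ alive when $\beta=0$. Take the least $\beta$ that leaves none alive, and let $\mathcal A'\neq\emptyset$ be the set left alive by $(E,[1,\beta-1])$.

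Each member of $\mathcal A'$ contains a feature of index $\beta$ that is false in $E$. Only one feature $\varphi\in\Phi$ has this index. Hence $\varphi$ belongs to every member of $\mathcal A'$, which proves (i).

For (ii), the same cut suffices if $|\mathcal A'|\le|\mathcal A|/2$. Otherwise $\varphi$ belongs to more than half of $\mathcal A$. It does not belong to all of $\mathcal A$, because the core of $\pi$ covers $E$. The cut $(E,[\beta,\beta])$ removes exactly the clauses containing $\varphi$, so it has the required effect. □

Repeatedly shrinking the set of satisfied disjuncts also underlies the quasi-polynomial query algorithm of [Alman et al. 2025]. In Lemma 5 each step is chosen from a short list fixed in advance.

**Algorithm 2** (input: a frame $U$ and a list $S$ of examples; all cuts use members of $S$)

1. Obtain the labels of $S$ and set $H=\emptyset$.
2. While some positive $E_0\in S$ is not covered by $H$, add a clause to $H$:
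   - in version (a), the union of the cores of all positive probes $[E_0;\gamma]$;
   - in version (b), a core that covers no negative member of $S$, found by trying all positive probes $[E_0;\gamma_1,\dots,\gamma_d]$ with $0\le d\le\log_2k$.
3. Return $H$.

This algorithm asks for labels. The next lemma replaces those requests by sampling. It combines Lemma 1 with the counting argument of [Blumer et al. 1987], and is proved in the appendix.

**Lemma 6** *Let $\mathcal H$ be a class of at most $2^h$ definitions containing the target, and let $\mathcal U$ be a list of strings, both computable from the parameters. Suppose that members of $\mathcal H$ can be recognized and evaluated in polynomial time. Suppose that an algorithm $A$ satisfies the following for every list $S$ of at most $16h/\varepsilon$ examples of length at most $N$.*

1. *For $U\in\mathcal U$, the run $A(U,S)$ requests labels only from a list $Q(U,S)$ that is computable from $U$, $S$ and the parameters.*
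2. *For at least one $U\in\mathcal U$, it returns within $T$ steps a member of $\mathcal H$ that agrees with the target on $S$.*
3. *$T$ also bounds $|\mathcal U|$, the length of $(U,S)$ and the total length of $Q(U,S)$.*

*Then the target is PAC-learnable under simple distributions, with output in $\mathcal H$, in time polynomial in $T$, the parameters and $\log(1/\delta)$.*

## 5 Results

None of the theorems restricts depth, and none of the learners has access to queries.

**Theorem 1** *Fix $j$, $k$ and $e$. Let $P$ be a nonrecursive determinate definition of size at most $s$, with at most $k$ clauses, each of excess at most $e$. In time polynomial in $s$, $l$ and $\log(1/\delta)$, Algorithm 1 returns $P$ with probability at least $1-\delta$, up to renaming of variables and removal of subsumed clauses.*

**Proof:** Assume that no clause of $P$ subsumes another. Let $\mathcal T$ consist of all examples obtained by deleting at most $k$ facts from a frame in $\mathcal U_e$. This list is computable from $\sigma$ and $s$, and it has at most $|\mathcal U_e|(ls^{2j}+1)^k$ members. By Lemma 1, a polynomial sample contains all of $\mathcal T$ with probability at least $1-\delta$. Suppose it does.

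Let $U$ embed a clause $C$, and let $C'$ be a clause that does not subsume $C$. Then $\mathrm{im}(C',U)\not\subseteq\mathrm{im}(C,U)$, since otherwise $C'$ would cover a copy of $\hat C$. So one deletion disables $C'$ and leaves the image of $C$ intact.

First take $C\in P$, embed it in a frame of $\mathcal U_e$, and disable the other target clauses with at most $k-1$ deletions. The result is positive and its single-fact deletions lie in $\mathcal T$. By Lemma 2 its core is a copy of $\hat C$. Thus step 2 finds $C$, and step 3 retains it.

Next take a clause $C$ found in step 2 that no target clause subsumes. Lemma 3 applies to $C$ as well. Embed it and disable all target clauses with at most $k$ deletions. This gives a negative member of $\mathcal T$ covered by $C$, so step 3 removes $C$.

After step 3, every target clause is present and every clause present is subsumed by a target clause. Step 4 therefore leaves exactly $P$. Each step takes time polynomial in the size of the sample. □

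The hypothesis thus has error zero under every distribution. We now let the number of clauses grow.

**Theorem 2** *Fix $j$. Nonrecursive determinate $k$-clause definitions of size at most $s$ and excess 0 are PAC-learnable under simple distributions*

*(a) by definitions with fewer than $2^k$ clauses, in time polynomial in $2^k$, $s$, $l$, $N$, $1/\varepsilon$ and $\log(1/\delta)$;*

*(b) by definitions with at most $k$ clauses, in time polynomial in $(kslN/\varepsilon)^{1+\log k}$ and $\log(1/\delta)$.*

*In particular, definitions with $O(\log s)$ clauses are polynomially learnable.*

**Proof:** Run Algorithm 2 with a separating $U\in\mathcal U_0$. By Lemma 4, every clause it adds is a subset of $\Phi$, and so has size at most $s$.

(a) Define the *type* of an example to be the set of target clauses covering it. Let $C$ be the clause built from $E_0$. The probe $[E_0]$, which has no cuts, is positive. By Lemma 5(i), for every negative $E\in S$ the clause $C$ contains a feature false in $E$. So $C$ covers no negative member of $S$.

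Every feature of $C$ belongs to a target clause covering $E_0$. Hence $C$ covers every example of the same type as $E_0$. Each round disposes of a new nonempty type, so there are fewer than $2^k$ rounds.

(b) Start from $[E_0]$. While the current core covers a negative member of $S$, add the cut given by Lemma 5(ii). The number of alive clauses stays positive and is at least halved each time. The process therefore stops after at most $\log_2 k$ cuts, and the search in step 2 succeeds.

Whichever core is chosen, it is a subset of a target clause $C'$ that covers $E_0$. It covers everything that $C'$ covers, so later rounds involve different target clauses. There are at most $k$ rounds.

In both versions the output agrees with the target on $S$. It remains to apply Lemma 6. Let $\mathcal H$ consist of the definitions with at most $2^k$ clauses in (a), or $k$ clauses in (b), each of size at most $s$ and excess 0. Then $h=O(2^kg)$ or $h=O(kg)$, respectively.

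Let $Q(U,S)$ consist of $S$, all probes over $S$ with at most $d$ cuts, and their single-fact deletions. Here $d=1$ in (a) and $d=\lfloor\log_2k\rfloor$ in (b). There are at most $|S|(F+1)^2$ cuts, and a probe has at most $l\,(s^2(N+1)^{d+1})^j$ facts. We may therefore take $T=(hslN/\varepsilon)^{O(d+1)}$, which gives both time bounds. In (a), any run that needs $2^k$ rounds is abandoned. □

The arity bound is used only to keep tables of facts small. Džeroski et al. also allow background knowledge given by an efficient procedure. To model this, define a *circuit example* to have as constants the bit strings of some fixed length. Each test is given by a Boolean circuit. Each determinate predicate is given by a circuit that returns the output or reports that there is none.

**Theorem 3** *If the examples are circuit examples, Theorem 2 holds for unbounded $j$, with $s$ replaced by $sj$ in the time bounds.*

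**Proof:** Encode a term with at most $s$ distinct subterms by listing those subterms in left-to-right postorder, each only once, as a symbol followed by pointers to its arguments. Pad the codes to a common length. Let $U$ be the frame whose root consists of the codes of $X_1,\dots,X_n$ and whose functions build the code of $f(\bar t)$ from the codes of $\bar t$. They return a fixed junk string if an input is malformed or the result is too large. This frame has efficiently constructible circuits, and it embeds $\Phi$ for every target.

A fact of $U$ is a string of $b=\mathrm{poly}(s,j,\log l)$ bits. A feature of $\Phi$ can be recovered from the string of the fact it uses. Read these strings as integers. The product of their pairwise differences over $\Phi$ is nonzero and has fewer than $bs^2$ prime factors. So, as in the fingerprinting of [Karp and Rabin 1987], one of the first $bs^2$ primes gives the features of $\Phi$ distinct residues.

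In Lemma 6, take $\mathcal U$ to be this list of primes, and let the index of a fact be one plus its residue. Probes are circuit examples of polynomial size. For a suitable prime, Lemmas 4 and 5 remain valid, because they need distinct indices only on $\Phi$.

Only the computation of a core must change. For each index $\alpha$, delete from the positive probe all facts of index $\alpha$. The result is negative iff the core has a feature of index $\alpha$. If it has, then for each position $i\le b$, delete only the facts of index $\alpha$ whose projection to $U$ has a 1 in position $i$. The result is negative iff that feature has a 1 in position $i$.

This recovers the core from polynomially many labels, all drawn from a list that does not depend on the target. The rest of the proof of Theorem 2 is unchanged. □

We turn to recursion. Examples may now contain facts about $p$, such as base cases, and coverage means entailment by the whole recursive program.

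**Theorem 4** *Fix $j$, $k$ and $r$, and let $n\le j$. Loop-free definitions with at most $k$ closed recursive clauses, each having at most $r$ recursive literals, are polynomially PAC-learnable under simple distributions. The hypothesis obeys the same bounds $k$ and $r$.*

**Proof:** Let $P$ be the target, and let $U\in\mathcal U_0$ embed the union $\Phi$ of its skeletons. We collect a polynomial list of possible skeletons and then try all ways of attaching recursive literals.

*Layered examples.* Put $\lambda=sN^n$. For $E\in S$, let $E^*$ have constants $(c,i)$, where $c$ is a constant of $E$ and $0\le i\le\lambda$. Its root is the root of $E$ in layer 0. Test facts and $p$-facts are copied to all combinations of layers. Determinate facts are copied with the output one layer above the highest input, or in layer 1 if there are no inputs, provided this layer is at most $\lambda$.

Dropping layers turns a derivation in $E^*$ into one in $E$. Conversely, a positive $E$ has a derivation tree in which no atom repeats along a branch. A branch then has at most $N^n$ clause applications, and each raises the highest layer by at most $s$. The derivation therefore lifts to $E^*$.

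The layer of a term's value at the root is the depth of the term. Hence only finitely many terms are defined at the root of $E^*$.

*The algorithm.* For $E\in S$ and an $n$-tuple $\bar b$ of constants of $E^*$, let $E_{\bar b}$ have root $\bar b$ and the background facts of $E^*$. Consider every example obtained from a probe $[E_{\bar b}]$ by adding at most $r$ facts about $p$ and deleting at most $k-1$ background facts. If it is positive, find the background facts whose individual deletion makes it negative. If these form a clause of size at most $s$ and excess 0, put that clause in a list $\Lambda$.

Now try every definition with at most $k$ clauses, each having a skeleton in $\Lambda$ and at most $r$ closed recursive literals. Return one that agrees with the target on $S$.

The possible label requests form a polynomial list that does not depend on the target. There are at most $(1+|\Lambda|(s^n+1)^r)^k$ definitions to try. Each can be evaluated bottom-up in polynomial time, since $n\le j$.

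Let $P_0$ consist of the clauses of $P$ whose skeletons lie in $\Lambda$. It is among the definitions tried, and it covers no negative example. We show that it covers every positive $E\in S$. Suppose that it misses $E$.

*Choosing a tuple.* Let $M$ be the set of atoms over the constants of $E^*$ that follow from $P$ and the facts of $E^*$. Call $\bar b$ *bad* if $p(\bar b)\in M$ but $P_0$ does not derive $p(\bar b)$ from those facts. The root is bad.

Starting at the root, move from a bad tuple to the value at that tuple of the arguments of a recursive literal of $P$, as long as some such value is defined and bad. This follows a sequence of calls between tuples of terms defined at the root. There are finitely many such tuples, and none repeats because $P$ is loop-free. So the process stops at a bad tuple $\bar b$ that calls no bad tuple.

Let $\mathcal A$ be the set of target clauses whose bodies hold in $M$ at $\bar b$. It is nonempty, since $p(\bar b)$ is derivable and is not a given fact. No member of $\mathcal A$ lies in $P_0$. Indeed, its recursive atoms lie in $M$ and are not bad, so $P_0$ would derive them and hence derive $p(\bar b)$.

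*Recovering a skeleton.* Choose $C\in\mathcal A$ whose skeleton $B$ is minimal under inclusion. Add to $[E_{\bar b}]$ the recursive atoms of $C$, evaluated at the root. For each $C'\in\mathcal A$ with skeleton $B'\ne B$, delete the fact used by one feature in $B'-B$. Call the result $E'$. It is one of the examples considered by the algorithm.

Since $U$ embeds $\Phi$, the image of $B$ is intact. Thus $E'$ is positive, and it stays positive if a background fact outside that image is deleted.

Now delete a fact in the image of $B$, and suppose that the root atom is still derivable. It is not an added fact. Otherwise, as $U$ embeds $\Phi$, the body of $C$ would contain $p(X_1,\dots,X_n)$, contrary to loop-freeness. So the derivation ends with a target clause $C'$ applied at the root.

Projection to $E^*$ sends every fact of $E'$ into $M$, and therefore sends every derivable atom into $M$. Hence $C'\in\mathcal A$. But the skeleton of every member of $\mathcal A$ has now lost a fact, which contradicts Lemma 2.

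The background facts whose deletion makes $E'$ negative are thus exactly the image of $B$. So $B\in\Lambda$ and $C\in P_0$, although no member of $\mathcal A$ lies in $P_0$. This contradiction shows that $P_0$ agrees with $P$ on $S$.

Lemma 6 finishes the proof, with $\mathcal H$ the class of definitions having at most $k$ closed recursive clauses, each with a skeleton of size at most $s$ and at most $r$ recursive literals. □

Theorem 4 dispenses with the depth bound and both kinds of query used in the recursive theorem of [Džeroski et al. 1992]. It does not contain that theorem, which permits loops, any number of recursive literals, and recursive literals that bind new variables.

## 6 On the expressiveness of clauses of unbounded depth

At constant depth and constant $k$, simple distributions are needed only to obtain a hypothesis in clausal form. A $k$-term DNF can be predicted under any distribution by a $k$-CNF [Pitt and Valiant 1988]. At unbounded depth, prediction itself is at stake.

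Following the gate-by-gate encoding of [Cohen 1993], take a determinate predicate $nand$ and a test $true$. A NAND circuit $\Gamma$ becomes a single clause of excess 0, with a literal for each gate and a test on the output:

$$p(X_1,\dots,X_n)\leftarrow nand(X_1,X_2,Y_1),\ nand(Y_1,X_3,Y_2),\ \dots,\ true(Y_m).$$

Let $D_0$ consist of the truth table of $nand$ and the fact $true(1)$. The clause covers $(\bar a,D_0)$, for $\bar a\in\{0,1\}^n$, exactly when $\Gamma(\bar a)=1$. Theorem 1 recovers this clause in polynomial time for every $\Gamma$.

Suppose that pseudorandom functions secure against polynomial-size circuits exist [Goldreich et al. 1986], and let $\Gamma$ compute one. Then no efficient learner can predict the clause on uniform $\bar a$ from a target-independent sample in which every example has the facts $D_0$. Otherwise a distinguisher could take the unlabelled sample as advice, label it with its oracle, and test the hypothesis at a fresh point. Under this assumption, Theorem 1 can hold neither in the distribution-free model nor with the facts of all examples fixed in advance.

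On the recursive side, consider the programs for $less\_than$, $multiply$, $choose$ and $member$ in [Džeroski et al. 1992]. Each has one closed recursive literal, in which some argument is computed from the corresponding head argument. Written with single outputs and separate test symbols, all four fall under Theorem 4. Their $quicksort$ program does not, because its recursive literals bind new variables.

## 7 Further work

Theorem 1 allows a constant number of equations per clause, and Theorems 2 to 4 treat all comparisons as uninterpreted tests. With unbounded excess, a random frame is unlikely to embed the clause. We have not determined whether clauses of unbounded depth and unbounded excess are learnable under simple distributions.

In Theorem 4, loop-freeness supplies a bad tuple that calls no other bad tuple. Handling loops would require another way to exclude circular support. Recursive literals that compute outputs are a further natural extension.

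Finally, our proofs use $\mathbf m$ itself and not its polynomial-time version. In Theorem 1 the only obstacle is the exhaustive search in Lemma 3, so an explicit construction of the frames would be of interest.

## Appendix

### Proof of Lemma 6

We first construct a list $S$ with a short description, such that agreement on $S$ implies small error. Let $X$ be the finite set of examples of length at most $N$, which we may assume is nonempty. Put $\eta=\varepsilon/8$, and let $a$ be the largest integer with $a\eta<\mathbf m(X)$. Then $0\le a\le8/\varepsilon$.

Given $a$, approximate $\mathbf m$ from below until the approximation $\mu$ satisfies $\mu(X)>a\eta$. We then have $\mu\le\mathbf m$ and $\mathbf m(X)-\mu(X)<\eta$.

Each pair of members of $\mathcal H$ disagrees on a subset of $X$. Call such a subset *heavy* if its $\mu$-mass is at least $\eta$. Since $\mu(X)\le1$, for any collection of heavy sets some example lies in at least an $\eta$ fraction of them. Choose such examples greedily until every heavy set is met, and let $S$ be the result. Since $4^h(1-\eta)^{2h/\eta}<1$, we have $|S|\le16h/\varepsilon$.

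A member of $\mathcal H$ that agrees with the target on $S$ has $\mu$-error less than $\eta$ on $X$. Its $\mathbf m$-error on $X$ is therefore less than $2\eta=\varepsilon/4$.

The list $S$ is computable from the parameters and $a$. For $U\in\mathcal U$, form an example with no facts whose root repeats a single constant spelling out $(U,S)$. This example, and each member of $Q(U,S)$, is computable from $\sigma$ and a fixed number of integers: $k$, $s$, $N$, $1/\varepsilon$, $a$, and two list positions bounded by $T$. These can be coded by one polynomially bounded integer. By Lemma 1, a polynomial sample contains all these examples with probability at least $1-\delta/2$. They all have polynomial length, so longer examples can be discarded.

The learner need not know $a$ or compute $S$. For each sampled example that spells out a pair, it runs $A$ on that pair for at most $T$ steps. It answers label requests from the sample and abandons the run if a label is missing. It keeps every output that lies in $\mathcal H$. By condition 2, one of these candidates has error less than $\varepsilon/4$.

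Finally, the learner draws a fresh sample. For each candidate it estimates the probability that a draw yields a misclassified member of $X$. By Hoeffding's inequality, polynomially many draws make all estimates accurate to within $\varepsilon/4$, with probability at least $1-\delta/2$. The candidate with the least estimate then has error less than $3\varepsilon/4$. □
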